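# The Order of the Samples Matters: Sharp Failure Probabilities for Mean Estimation under Infinite-Variance Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ observations have a common conditional mean and conditional central moments of order $1+\varepsilon<2$ bounded by a known constant. Bhatt et al. (2022) give an explicit radius $\varrho_k$, of order $(k/n)^{\varepsilon/(1+\varepsilon)}$, which the error of Catoni's M-estimator exceeds with probability $O(e^{-k})$. We determine how far this probability can be lowered, up to factors depending only on $\varepsilon$, for all large $k$ and all $n\ge k^{2+1/\varepsilon}$.

Every estimator that ignores the order of the observations has worst-case failure probability $\Omega(e^{-k})$. Among all estimators the optimum is $\Theta(k^{-\theta(\varepsilon)}e^{-k})$, with an explicit exponent $0<\theta(\varepsilon)<1/2$. For i.i.d. data it is $\Theta(k^{-1/2}e^{-k})$. Thus a suitable Catoni estimator is optimal up to a constant for i.i.d. data, while under martingale noise every M-estimator loses an unbounded factor. For finite variance, we show that the $e^{-k}$ barrier and the gap between i.i.d. and martingale data both disappear.

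## 1. Introduction

Fix $\varepsilon\in(0,1]$ and $\upsilon>0$, both known, and write $p=1+\varepsilon$. Let $\mathcal M$ be the class of laws of adapted sequences $X_1,\dots,X_n$ such that, for some $\mu\in\mathbb R$ and all $t$,

$$\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu,\qquad \mathbb E\big[|X_t-\mu|^{p}\mid\mathcal F_{t-1}\big]\le\upsilon .$$

Let $\mathcal I\subset\mathcal M$ consist of the i.i.d. laws. Guarantees for $\mathcal I$ often extend to $\mathcal M$ with the same proof, which makes them useful in sequential problems such as bandits. We ask whether the best possible guarantees for the two classes agree, and whether the same estimators achieve them.

### 1.1. Catoni's Radius

For $k>0$, put

$$\varrho=\varrho_k=L_\varepsilon\,\upsilon^{1/p}\Big(\frac kn\Big)^{\varepsilon/p},\qquad L_\varepsilon=(1+\varepsilon)^{1/2}(1-\varepsilon)^{1/p-1/2},$$

with $L_1=\sqrt2$. The risk of an estimator over a class $\mathcal C$ is

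$$R(\widehat\mu,\mathcal C)=\sup_{\mathbb P\in\mathcal C}\mathbb P\{|\widehat\mu-\mu|>\varrho_k\}.$$

Estimators may depend on $n,k,\varepsilon,\upsilon$. Throughout, we assume

$$k\ge k_0(\varepsilon),\qquad n\ge k^{2+1/\varepsilon},\tag{1}$$

where $k_0(\varepsilon)$ is a sufficiently large constant. Since $k$ plays the role of $\log(1/\delta)$ at confidence $1-\delta$, this sample size is polylogarithmic in $1/\delta$. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\varepsilon$.

In the range (1), Theorem 3.2 and Proposition 5.1 of Bhatt et al. (2022) give risk $O(e^{-k})$ for Catoni's estimator over both $\mathcal I$ and $\mathcal M$. Van Parys and Zwart (2026) proved that $L_\varepsilon$ cannot be reduced. What remains is the factor in front of $e^{-k}$.

### 1.2. Order-Blind Estimators

Call an estimator *order-blind* if it is a symmetric function of the observations. All M-estimators are order-blind, including those tuned from the empirical distribution, such as the Lepskii-type procedure of Bhatt et al. For i.i.d. data the order carries no information, and the definition of $\mathcal M$ imposes the same constraints at every time. One might therefore expect order-blindness to cost nothing.

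### 1.3. Main Contributions

Under (1), the optimal risk is $e^{-k}$ times the following factor.

| | i.i.d. data | martingale data, any estimator | martingale data, order-blind |
|---|---|---|---|
| $0<\varepsilon<1$ | $\asymp k^{-1/2}$ | $\asymp k^{-\theta(\varepsilon)}$ | $\asymp 1$ |
| $\varepsilon=1$ | $\asymp k^{-1/2}$ | $\asymp k^{-1/2}$ | $O(k^{-9/26})$ |

(i) For $\varepsilon<1$, no order-blind estimator improves the martingale bound of Bhatt et al. by more than a constant factor. Splitting the sample into a bounded number of fixed parts does not help (Theorem 3.1).

(ii) An estimator that uses the order gains a power of $k$. We find the exponent in closed form and prove a matching lower bound for all estimators (Theorem 4.1). Since $\theta(\varepsilon)<1/2$, martingale data are strictly harder than i.i.d. data (Theorem 3.2).

(iii) Neither obstruction persists at $\varepsilon=1$ (Proposition 5.1). The last entry of the table is an upper bound only.

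At a given confidence level, these factors affect the radius only through a $\log\log(1/\delta)$ correction to $\log(1/\delta)$. For $\varepsilon<1$, Corollary 4.4 gives its exact coefficient.

### 1.4. Overview of Previous Work

Catoni's (2012) estimator was extended to $\varepsilon<1$ by Lee et al. (2020), Chen et al. (2021) and Bhatt et al. (2022). Devroye et al. (2016) proved a lower bound of the right order for the radius.

The closest work is van Parys and Zwart (2026). They establish the optimality of $L_\varepsilon$ through a three-atom pair and Skellam asymptotics. They also identify the optimal exponential rate at a fixed margin, attain it with an M-estimator, and note that their guarantee extends to martingales. Our i.i.d. lower bound is a finite-sample version of their argument, and our martingale constructions perturb such a pair adaptively. Leading constants and exponential rates do not distinguish the three columns above. Likewise, Brandão et al. (2013) show that an adaptive adversary does not change the error exponents for testing convex sets of distributions on a finite alphabet.

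Factors of order $k^{-1/2}$ in tail bounds go back to Bahadur and Ranga Rao (1960); see also Talagrand (1995) and, for bounded martingales, Bentkus (2004). Gurel-Gurevich et al. (2013) and Armstrong and Zeitouni (2016) found exponents below $1/2$ for the probability that a martingale with controlled variance ends near the origin. In our problem the control acts on the drift of a likelihood ratio, at a cost in entropy.

We also borrow predictably tuned Catoni supermartingales from Wang and Ramdas (2023), and the method of proving tail bounds by pathwise betting inequalities from Shafer and Vovk (2019).

## 2. Key Ideas from Catoni's Estimator

We restate the analysis of Bhatt et al. in convenient units. For $\varepsilon<1$, define

$$c=1/\varepsilon=\cosh\ell\quad(\ell>0),\qquad s=\sinh\ell,\qquad\gamma=c-1 .$$

For $\varepsilon=1$, set instead $c=s=\ell=1$ and $\gamma=1/2$. In both cases $s^2-c\gamma=\gamma$.

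Let $T=k/\gamma$ and $\lambda=T/n$. Rescale the data so that $\upsilon=c\lambda$. Then direct substitution and (1) give

$$\varrho=s\lambda,\qquad \lambda\le\lambda^{\varepsilon}\le\lambda^{\varepsilon/p}\lesssim 1/T,\qquad n\lambda^2\lesssim1.\tag{2}$$

We use these units from now on. Put $A_0(x)=1+sx+\gamma|x|^p$ and $B_0(x)=A_0(-x)$.

**Fact 1.** *We have $A_0,B_0>0$ and $A_0B_0\ge1$. Equality holds only at the contact points, which are $0,\pm1$ for $\varepsilon<1$ and $0$ for $\varepsilon=1$.*

Indeed, $A_0+B_0>0$, and for $x\ne0$,

$$A_0B_0-1=x^2\big(2\gamma|x|^{\varepsilon-1}+\gamma^2|x|^{2\varepsilon}-s^2\big).$$

For $\varepsilon<1$ the bracket is strictly convex in $\log|x|$ and has a double zero at $|x|=1$. For $\varepsilon=1$ it equals $x^2/4$.

The odd function $\psi_0=\frac12\log(A_0/B_0)$ increases on $[0,x_*]$ and decreases afterwards, where $x_*=(\varepsilon\gamma)^{-1/p}>1$. Let $\psi_*$ equal $\psi_0$ on $[-x_*,x_*]$, extended continuously by constants. Then $\psi_*$ is bounded and non-decreasing. It satisfies $-\log B_0\le\psi_*\le\log A_0$, strictly except at the contact points.

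Let $\widehat\mu_c$ be the midpoint of the set of roots of $g\mapsto\sum_t\psi_*(X_t-g)$. This is a Catoni estimator with the optimal coefficient of Bhatt et al.

**Fact 2.** *If $|g-\mu|\le 6\varrho$, then $\mathbb E[|X_t-g|^p\mid\mathcal F_{t-1}]\le c\lambda+O(1/n)$.*

This follows from Minkowski's inequality and (2).

**Fact 3.** *Over $\mathcal M$, for $0\le w\le\varrho$, we have $\mathbb P\{|\widehat\mu_c-\mu|>\varrho+w\}\lesssim e^{-k-snw}$.*

For $g=\mu+\varrho+w$, Fact 2 gives $\mathbb E[A_0(X_t-g)\mid\mathcal F_{t-1}]\le1-\gamma\lambda-sw+O(1/n)$. If $\widehat\mu_c>g$, then $\prod_tA_0(X_t-g)\ge1$. Markov's inequality bounds the upper tail, and the lower tail is symmetric.

For $\varepsilon<1$, a distribution supported near the contact points loses almost nothing in this argument. It can also move mass between $+1$ and $-1$, and restore its mean by shifting the atom near $0$. The next section exploits this freedom.

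## 3. Lower Bound for Order-Blind Estimators

Call $\widehat\mu$ a *$J$-block estimator* if there is a fixed partition of $\{1,\dots,n\}$ into $J$ sets such that $\widehat\mu$ is invariant under permutations within each set. The case $J=1$ is order-blindness.

**Theorem 3.1** (Main Result). *Let $0<\varepsilon<1$ and assume (1). Every $J$-block estimator satisfies*

$$R(\widehat\mu,\mathcal M)\ge C^{-J}e^{-k}.$$

*In particular, by Fact 3, the optimal order-blind risk over $\mathcal M$ is $\asymp e^{-k}$, and $\widehat\mu_c$ attains this order.*

The proof builds two mirror-image processes with means $\pm\varrho$. Each moves mass between $\pm1$ so as to hold Catoni's statistic near its decision threshold. The two processes react in opposite ways to the same history, so the ordered sample can tell them apart. Nevertheless, the laws of their unordered samples have common mass of order $e^{-k}$.

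### 3.1. Comparison with i.i.d. data

**Theorem 3.2.** *Let $0<\varepsilon<1$ and assume (1). Then*

$$\inf_{\widehat\mu}R(\widehat\mu,\mathcal I)\asymp R(\widehat\mu_c,\mathcal I)\asymp k^{-1/2}e^{-k}.$$

Hence martingale dependence multiplies the worst-case failure probability of $\widehat\mu_c$ by a factor of order $\sqrt k$.

**Remark 1.** The upper bound in Theorem 3.2 is proved for the particular influence function $\psi_*$. The lower bound in Theorem 3.1 covers every influence function and every order-blind tuning rule.

## 4. Using the Order of the Samples

For $\varepsilon<1$, let $\omega=\ell/s$ and

$$D=\ell^2+(c\omega-1)^2+\frac{\big(c+2-(2c+1)\omega\big)^2}{c-1},\qquad \theta=\theta(\varepsilon)=\frac{\ell^2}{2D}.\tag{3}$$

For $\varepsilon=1$, let $D=1$ and $\theta=1/2$.

**Theorem 4.1.** *Let $0<\varepsilon<1$ and assume (1). Then*

$$\inf_{\widehat\mu}R(\widehat\mu,\mathcal M)\asymp k^{-\theta(\varepsilon)}e^{-k},$$

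*and Algorithm 1 below attains this order.*

Since $c\omega=\ell/\tanh\ell>1$, we have $0<\theta<1/2$. The exponent tends to $0$ as $\varepsilon\to0$ and to $1/2$ as $\varepsilon\to1$. Some values of (3) are:

| $\varepsilon$ | 0.1 | 0.25 | 0.5 | 0.85 |
|---|---|---|---|---|
| $\theta(\varepsilon)$ | 0.270 | 0.354 | 0.424 | 0.482 |

The lower bound explains the formula. Under a suitable change of measure, half the log-likelihood ratio has variance $\ell^2$ per unit time, and giving it a small drift $b$ costs $b^2/(2D)$ in entropy per unit time. Steering it to zero over a horizon $T$, like a Brownian bridge, then costs $\frac{\ell^2}{2D}\log T$.

The estimator deforms Catoni's two envelopes after each observation. Let $\chi=\omega-1$ if $\varepsilon<1$, and $\chi=-1/6$ if $\varepsilon=1$. For small $\beta,\eta$, set

$$A(x)=1+\frac{sx+(\gamma+\eta+\chi\beta)|x|^p}{1+\beta},\qquad B(x)=1+\frac{-sx+(\gamma+\eta-\chi\beta)|x|^p}{1-\beta},$$

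$$\psi=\tfrac12\log\frac AB,\qquad H(x,\beta,\eta)=\frac{1+\beta}2\log A+\frac{1-\beta}2\log B .$$

The first lemma replaces Fact 1.

**Lemma 4.2.** *Let $0<\varepsilon\le1$. There are constants $r_0,K_1>0$ with the following property. Suppose $\kappa\ge0$, $r:=|\beta|+\sqrt\kappa\le r_0$, and*

$$c\eta=\tfrac D2\beta^2-\tfrac{\ell^2}2\kappa+K_1r^3.\tag{4}$$

*Then $|\beta|\le1/2$ and $\gamma+\eta\pm\chi\beta>0$. Moreover, for all real $x$, we have $A,B>0$, $|\psi|\le C$ and $H+\frac\kappa2\psi^2\ge0$.*

The second lemma is deterministic and says how to choose $\beta$ and $\kappa$. We write $\Delta y_t=y_t-y_{t-1}$, and similarly for other sequences.

**Lemma 4.3.** *Assume (1), and let $D',\Psi,K_2,r_0$ be positive constants. There is a rule choosing $\beta_t$ and $\kappa_t\ge0$ from $(t,y_{t-1})$, with $r_t=|\beta_t|+\sqrt{\kappa_t}\le r_0$, that has the following property. If $m_0=y_0=0$ and, for all $t\le n$, we have $|\Delta y_t|\le\Psi$ and*

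$$\Delta m_t+\beta_t\Delta y_t+\frac{\kappa_t}2(\Delta y_t)^2\ge\lambda\Big(\gamma-\frac{D'}2\beta_t^2+\frac{\ell^2}2\kappa_t-K_2r_t^3\Big),\tag{5}$$

*then $m_n+|y_n|\ge k+\frac{\ell^2}{2D'}\log k-O(1)$.*

The rule is given explicitly in (9). The algorithm uses it with $D'=D$.

**Algorithm 1: Catoni tests with feedback**

1. Compute $\widehat\mu_c$ and the grid $\mathcal G=\{g\in n^{-1}\mathbb Z:|g-\widehat\mu_c|\le3\varrho\}$.
2. For each $g\in\mathcal G$, start from $a_0=b_0=1$ and write $y_t=\frac12\log(a_t/b_t)$. At time $t$, take $(\beta,\kappa)$ from Lemma 4.3 and $\eta$ from (4). Update
$$a_t=a_{t-1}A(X_t-g)e^{\lambda d_+},\quad b_t=b_{t-1}B(X_t-g)e^{\lambda d_-},\quad d_\pm=\frac{s^2-c(\gamma+\eta\pm\chi\beta)}{1\pm\beta}.$$
3. Output the largest $g\in\mathcal G$ with $y_n\ge0$, or $\widehat\mu_c$ if there is none.

The grid has $O(k)$ points, so Step 2 makes $O(nk)$ updates.

**Corollary 4.4.** *Let $0<\varepsilon<1$, $\delta\le\delta_0(\varepsilon)$ and $n\ge(2\log(1/\delta))^{2+1/\varepsilon}$. The infimum of the radii achievable with worst-case failure probability at most $\delta$ is*

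$$L_\varepsilon\upsilon^{1/p}\left(\frac{\log(1/\delta)-\vartheta\log\log(1/\delta)+O(1)}{n}\right)^{\varepsilon/p}.$$

*Here $\vartheta=1/2$ over $\mathcal I$, $\vartheta=\theta(\varepsilon)$ over $\mathcal M$, and $\vartheta=0$ for order-blind estimators over $\mathcal M$.*

## 5. Comparison with Finite Variance

At $\varepsilon=1$ there is only one contact point, and the picture changes.

**Proposition 5.1.** *Let $\varepsilon=1$ and assume (1). Then*

$$\inf_{\widehat\mu}R(\widehat\mu,\mathcal I)\asymp\inf_{\widehat\mu}R(\widehat\mu,\mathcal M)\asymp k^{-1/2}e^{-k},\qquad R(\widehat\mu_c,\mathcal M)\lesssim k^{-9/26}e^{-k}.$$

So a conditional variance bound suffices to recover the Gaussian failure probability up to a constant. The last bound shows that Theorem 3.1 is false at $\varepsilon=1$.

## 6. Conclusion & Future Work

Under infinite variance and in the range (1), the martingale guarantee of Bhatt et al. is the best that an order-blind estimator can give, up to a constant in the failure probability. Using the order improves it by a factor of order exactly $k^{\theta(\varepsilon)}$, which is less than the factor $\sqrt k$ available for i.i.d. data.

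We have not optimized the constants and make no claim of a practical gain at moderate confidence. Sample sizes below (1) are not treated. We also leave open the exact order-blind risk at $\varepsilon=1$, which lies between the orders $k^{-1/2}e^{-k}$ and $k^{-9/26}e^{-k}$.

## A. Proofs

### A reduction for the lower bounds

The *overlap* of two discrete laws is $\sum_x\min\{P(x),P'(x)\}$. For $\varepsilon<1$, each lower bound constructs laws $P_\pm$ with

$$\text{conditional means }\pm s\lambda,\qquad\text{conditional central $p$-th moments at most }c\lambda+O(\lambda^p).\tag{6}$$

The constructions use only that $T$ is large and that the estimates in (2) hold.

To obtain laws in $\mathcal M$, run the construction with $\lambda'=\lambda(1+K_0/T)$, and multiply the data by $(1+1/T)\lambda/\lambda'$. The means become $\pm\varrho(1+1/T)$. For $T\ge K_0$, the moments are at most

$$c\lambda(1+K_0/T)^{-\varepsilon}(1+C/T),$$

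with $C$ independent of $K_0$. This is at most $c\lambda$ for a large constant $K_0$ and all large $T$.

No estimate is within $\varrho$ of both means. Hence the risk is at least half the overlap of the two laws of any statistic that determines the estimator. The adjustment replaces $T$ by $T+K_0$, which changes our bounds by a constant factor. It therefore suffices to bound overlaps under (6).

### Proof of Theorem 3.1

First suppose $J=1$ and $n$ is even.

**The processes.** Given a predictable control $u$ with $|u|\le e^{-\ell}/2$, let the next observation under $P_+$ be

$$\pm1\ \text{ with probability }\ \tfrac\lambda2(e^{\pm\ell}\pm u),\qquad-\frac{\lambda u}{1-c\lambda}\ \text{ with probability }\ 1-c\lambda .$$

Call the last outcome *quiet*. Let $P_-$ be the law of the negated sequence. Then (6) holds for every control rule.

We use the controls $\pm u_*$. Choose $u_*\in[e^{-\ell}/4,e^{-\ell}/2]$ so that, with $h=\lambda su_*$, the ratio $\ell/h$ is an odd integer. This is possible because $\lambda$ is small.

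Let $N_\pm$ count the observations equal to $\pm1$, and let $M_\pm$ count the quiet steps with control $\pm u_*$. Using the counts up to time $t$, define

$$y_t=\ell(N_+-N_-)-h(M_+-M_-).$$

Then $y_t/h$ is an integer with the parity of $t$.

Let $Q$ use the same control rule, but give $\pm1$ the probabilities $q_\pm(u)=\frac\lambda2(1\pm ue^{\mp\ell})$. Their sum is $\lambda(1-su)$. The one-step ratio of $P_+$ to $Q$ is $e^{\pm\ell}$ at $\pm1$, and $\exp(-\gamma\lambda-\lambda su+O(\lambda^2))$ at a quiet step. By (2),

$$dP_+/dQ\gtrsim e^{y_n-k}.\tag{7}$$

We will find a control rule for which

$$Q\{y_n=0,\ N_+=i,\ N_-=j\}\gtrsim1/T\quad\text{whenever }|i-T/2|,\,|j-T/2|\le\sqrt T.\tag{8}$$

The event in (8) determines the unordered sample, and negation exchanges the unordered samples indexed by $(i,j)$ and $(j,i)$. By (7), each of these $\asymp T$ unordered samples then has probability $\gtrsim e^{-k}/T$ under both $P_+$ and $P_-$. So (8) gives overlap $\gtrsim e^{-k}$.

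**The control rule.** We will fix a constant $K$, then a constant $K'$, and then take $T$ large. Put $\operatorname{sgn}0=1$. There are three stages, of lengths $n_1=n/2$, $n_2=n/2-n_3$ and $n_3=\lceil K/h\rceil$. Note that $\lambda n_3=O(K)$.

1. Draw an independent uniform integer $I$ with $|I-n_1/2|\le K'\sqrt T/\lambda$. Use $u_*$ until $I$ quiet steps have occurred, and $-u_*$ for the rest of the stage.
2. Use $u=-u_*\operatorname{sgn}y_{t-1}$.
3. Use $u=u_*\operatorname{sgn}y_{t-1}$.

Stages 2 and 3 depend on Stage 1 only through $y_{n_1}$. Let

$$\mathcal Y=\{y\in h(n_1+2\mathbb Z):|y|\le\sqrt T\},\qquad|\mathcal Y|\asymp\sqrt T/\lambda.$$

**Stage 2.** Start from any $y\in\mathcal Y$. Conditionally on the past,

$$\mathbb E_Q\Delta y=\lambda u(c\ell-s)+O(\lambda^2),\qquad\mathbb E_Q(\Delta y)^2=O(\lambda),\qquad|\Delta y|\le\ell .$$

Since $c\ell>s$, the drift points towards zero. For a small constant $\alpha>0$, Taylor's theorem and $|\sinh|\ge\cosh-1$ give

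$$\mathbb E_Q[\cosh(\alpha y_t)\mid\mathcal F_{t-1}]\le(1-\lambda/C)\cosh(\alpha y_{t-1})+C\lambda .$$

As $\lambda n_2\ge T/4$, at the end of the stage we have $\mathbb E_Q\cosh(\alpha y)\le e^{\alpha\sqrt T-T/(4C)}+C^2=O(1)$.

Let $U=\lambda\sum u_t$, summed over this stage. The total change in $y$ is $(c\ell-s)U+O(1)$ plus a martingale of variance $O(T)$. Hence $\mathbb E_Q|U|=O(\sqrt T)$. The number of observations equal to $\pm1$ in this stage is $\lambda n_2/2\pm e^{\mp\ell}U/2$ plus a martingale of variance $O(T)$.

These implicit constants do not depend on $K$. By Markov's inequality, we can fix $K$ so that, with probability at least $1/2$, the stage ends with $|y|\le K$ and both of its counts lie within $(K+1)\sqrt T$ of $T/4$.

**Stage 3.** With probability at least $(1-2\lambda)^{n_3}\gtrsim1$, all steps are quiet. In that case, starting from $|y|\le K$, the sequence $y_t$ reaches $0$ and then alternates between $-h$ and $0$. Parity forces $y_n=0$.

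**Stage 1.** Fix $y\in\mathcal Y$ and integers $i',j'$ within $(K+2)\sqrt T$ of $T/4$. The equations

$$M_++M_-=n_1-i'-j',\qquad M_+-M_-=\big(\ell(i'-j')-y\big)/h$$

have an integer solution, because the right sides have equal parity. It satisfies $M_\pm=n_1/2+O(\sqrt T/\lambda)$. Fix $K'$ so that $M_+$ always lies in the range of $I$. Then $Q\{I=M_+\}\gtrsim\lambda/\sqrt T$.

Condition on $I=M_+$. There are at least $M^{a+b}/(a!\,b!)$ ways to arrange $M$ quiet steps, $a$ values $+1$ and $b$ values $-1$, even if the last step must be quiet. Apply this before and after the switch of control, and sum over the splittings of $i'$ and $j'$ by the binomial theorem. The stage then has counts $(i',j',M_+,M_-)$ with probability at least

$$\frac{F_+^{i'}F_-^{j'}}{i'!\,j'!}\,e^{-F_+-F_--O(n\lambda^2)},\qquad F_\pm=M_+q_\pm(u_*)+M_-q_\pm(-u_*)=\frac T4+O(\sqrt T).$$

By Stirling's formula this is $\gtrsim1/T$. So Stage 1 ends with $(N_+,N_-,y_{n_1})=(i',j',y)$ with probability $\gtrsim\lambda T^{-3/2}$.

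**Combining the stages.** Fix $(i,j)$ as in (8). For each $y\in\mathcal Y$ and each successful outcome of Stages 2 and 3, with counts $(i'',j'')$, apply the last bound to $(i',j')=(i-i'',j-j'')$. Summing gives probability $\gtrsim|\mathcal Y|\,\lambda T^{-3/2}\asymp1/T$. This proves (8).

**Odd lengths and several blocks.** If $n$ is odd, add a last step with $u=0$. It equals $0$ with probability $1-c\lambda$ under both laws.

For $J$ blocks, keep the same $\lambda$ and run independent constructions on the blocks. Interleaving independent processes preserves (6). If a block has size $n'$ and $\lambda n'$ exceeds a suitable constant, the argument above gives overlap $\gtrsim e^{-\gamma\lambda n'}$. On smaller blocks use $u=0$; the all-zero outcome gives overlap $\gtrsim1$. The overlap of product laws is at least the product of the overlaps, which is at least $C^{-J}e^{-k}$. □

### Proof of Theorem 3.2

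**Lower bound.** Take $u\equiv0$ in the preceding construction, so that $P_\pm$ are i.i.d. They agree on every sequence with $N_+=N_-$. By (7), their overlap is at least a constant times

$$e^{-k}Q\{N_+=N_-\}=\frac{e^{-k}}{2\pi}\int_{-\pi}^{\pi}(1-\lambda+\lambda\cos t)^n\,dt\gtrsim e^{-k}T^{-1/2}.$$

For the last step, the integrand is nonnegative, and is $\gtrsim1$ on $|t|\le T^{-1/2}$.

**Upper bound.** Let $x_t=X_t-\mu-\varrho$, $Z_t=\psi_*(x_t)$ and $\Sigma=\sum_tZ_t$. By symmetry it suffices to bound $\mathbb P\{\Sigma\ge0\}$.

The ratio $(A_0-e^{\psi_*})/|x|^p$ is positive for $x\ne0,\pm1$, and tends to $\gamma$ at $0$ and at infinity. So for some constant $\alpha\in(0,\gamma)$,

$$e^{\psi_*(x)}\le1+sx+(\gamma-\alpha)|x|^p+4\alpha\mathbf 1\{|x|\ge1/2\}.$$

If $\mathbb P\{|x_1|\ge1/2\}\le\lambda/8$, Fact 2 gives $\mathbb Ee^{\Sigma}\lesssim e^{-k-\alpha T/2}$, which suffices.

Otherwise, tilt each observation by the density $e^{Z_t}/\mathbb Ee^{Z_t}$, which is bounded below. Under the tilted law $\widetilde{\mathbb P}$, we have $|Z_1|\ge\psi_*(1/2)$ with probability $\gtrsim\lambda$. By Markov's inequality, we also have $|Z_1|\le\psi_*(1/4)$ with probability $\gtrsim1$. Hence every interval of length $w=\frac12(\psi_*(1/2)-\psi_*(1/4))$ misses mass $\gtrsim\lambda$.

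The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for i.i.d. summands and an absolute constant $C$,

$$\sup_z\widetilde{\mathbb P}\{\Sigma\in[z,z+w]\}\le C\Big[n\Big(1-\sup_z\widetilde{\mathbb P}\{Z_1\in[z,z+w]\}\Big)\Big]^{-1/2}.$$

The right side is $\lesssim T^{-1/2}$. Summing over the intervals $[jw,(j+1)w]$, $j\ge0$, we obtain

$$\mathbb P\{\Sigma\ge0\}=(\mathbb Ee^{Z_1})^n\,\widetilde{\mathbb E}[e^{-\Sigma};\Sigma\ge0]\lesssim e^{-k}T^{-1/2}.\qquad\square$$

### Proof of Lemma 4.2

We require $K_1r_0\le1$. Then $\eta=O(r^2)$, and no implicit constant below depends on $K_1$. We first choose neighbourhoods of the contact points, then $K_1$, and finally $r_0$. The claims about $\beta$ and $\gamma+\eta\pm\chi\beta$ hold for small $r_0$.

Since $A_0,B_0\asymp1+|x|^p$, the ratios $A/A_0$ and $B/B_0$ are $1+O(r)$ uniformly in $x$. So $A,B>0$, $\psi$ is bounded, and $H=\frac12\log(A_0B_0)+O(r)$ uniformly. By Fact 1, $H>0$ outside any fixed neighbourhoods of the contact points once $r_0$ is small.

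**The case $\varepsilon<1$.** Near $0$, the inequality $\log(1+t)\ge t-t^2$ gives $H\ge(\gamma+\eta)|x|^p-Cx^2\ge0$.

The map $(x,\beta)\mapsto(-x,-\beta)$ exchanges $A$ and $B$, and preserves $H$ and $\psi^2$. It therefore remains to treat $x$ near $1$.

Put $W=1+\chi|x|^p$. Then $(1+\beta)\partial_\beta A=W-A$ and $(1-\beta)\partial_\beta B=B-W$. Consequently

$$H_\beta=\psi+\frac W2\Big(\frac1A-\frac1B\Big).\tag{$*$}$$

At $\beta=\eta=0$ this gives

$$H_\beta=\psi_0-\frac{sxW}{A_0B_0},\qquad H_{\beta\beta}=-\frac12\Big[\Big(\frac W{A_0}-1\Big)^2+\Big(\frac W{B_0}-1\Big)^2\Big].$$

At $x=1$ we have $A_0=e^\ell$, $B_0=e^{-\ell}$, $W=\omega$ and $(A_0B_0)'=0$. Also $\psi_0'(1)=s/c$, because $\sinh\psi_0=sx/\sqrt{A_0B_0}$. So at $(1,0,0)$,

$$H=H_x=H_\beta=0,\qquad H_\eta=c,\qquad H_{xx}=\gamma s^2/c^2,$$

$$H_{x\beta}=\frac sc\big(c+2-(2c+1)\omega\big),\qquad H_{\beta\beta}=-\ell^2-(c\omega-1)^2 .$$

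With $\xi=-H_{x\beta}/H_{xx}$, definition (3) says that $H_{\beta\beta}+\xi H_{x\beta}=-D$.

Write $x=1+\xi\beta+\zeta$. Taylor's theorem and Young's inequality give

$$H=c\eta-\tfrac D2\beta^2+\tfrac12H_{xx}\zeta^2+O(|\zeta|^3+r^3),\qquad\kappa\psi^2=\kappa\ell^2+O(|\zeta|^3+r^3).$$

By (4),

$$H+\tfrac\kappa2\psi^2=K_1r^3+\tfrac12H_{xx}\zeta^2+O(|\zeta|^3+r^3).$$

This is nonnegative for small $|\zeta|$ and large $K_1$.

**The case $\varepsilon=1$.** The functions $H/x^2$ and $\psi/x$ are analytic near $(0,0,0)$. Expanding the logarithms gives

$$\frac H{x^2}=\eta-\frac{\beta^2}2+\Big(\frac12-\chi-\frac23\Big)\beta x+\frac{x^2}8+O(|x|^3+r^3),\qquad\frac{\psi^2}{x^2}=1+O(|x|+r).$$

The mixed term vanishes because $\chi=-1/6$. Thus $(H+\frac\kappa2\psi^2)/x^2=K_1r^3+x^2/8+O(|x|^3+r^3)$, and we conclude as before. □

### Proof of Lemma 4.3

Write $\theta'=\ell^2/(2D')$. For a small constant $z_0>0$, define an even convex function $\phi$ by

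$$\phi(0)=\phi'(0)=0,\qquad\phi''(z)=\frac1{D'}\Big(1-\frac{|z|}{z_0}\Big)_+.$$

With $\bar z=\min\{|z|,z_0\}$, integration gives $|\phi'|\le\bar z/D'$ and

$$z\phi'-\phi-\frac{D'}2(\phi')^2=\frac1{D'}\Big(\frac{\bar z^3}{6z_0}-\frac{\bar z^4}{8z_0^2}\Big)\ge\frac{\bar z^3}{24D'z_0}.$$

Let $\tau_t=\tau_*+\lambda(n-t)$ for a constant $\tau_*\ge1$. At step $t$, write $\tau=\tau_t$, $y=y_{t-1}$ and $z=y/\tau$. The rule is

$$\beta_t=\phi'(z),\qquad\kappa_t=\frac1{D'\tau}\Big(1-\frac{|y|+\Psi}{z_0\tau}\Big)_+.\tag{9}$$

Choose $z_0$ so that $z_0/D'\le\min\{1,r_0/2\}$ and $(24D'z_0)^{-1}\ge1+4K_2/(D')^3$. Choose $\tau_*$ so that $(D'\tau_*)^{-1/2}\le r_0/2$. Then $r_t\le r_0$, and

$$r_t^3\le\frac{4\bar z^3}{(D')^3}+O(\tau^{-3/2}),\qquad\frac{\ell^2}2\kappa_t\ge\frac{\theta'}\tau\Big(1-\frac{\bar z}{z_0}-\frac\Psi{z_0\tau}\Big).$$

Put $G(\tau,y)=\tau\phi(y/\tau)$. We have $G_{yy}(\tau,\cdot)\ge\kappa_t$ on $[y-\Psi,y+\Psi]$. Also $G_\tau=\phi-z\phi'$ and $G_{\tau\tau}=z^2\phi''/\tau=O(1)$. Therefore

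$$G(\tau_t,y_t)-G(\tau_{t-1},y_{t-1})\ge\beta_t\Delta y_t+\frac{\kappa_t}2(\Delta y_t)^2+\lambda(z\phi'-\phi)-O(\lambda^2).$$

Let $\Phi_t=m_t+G(\tau_t,y_t)$. Combining the last three bounds with (5) and the choice of $z_0$,

$$\frac{\Delta\Phi_t}\lambda\ge\gamma+\frac{\theta'}\tau+\bar z^3-\frac{C\bar z}\tau-C\tau^{-3/2}-C\lambda\ge\gamma+\frac{\theta'}\tau-O(\tau^{-3/2}+\lambda).$$

The second step is Young's inequality. Summing over $t$ and using (2) gives $\Phi_n\ge k+\theta'\log T-O(1)$. Finally $G(\tau_*,y_n)\le|y_n|$, because $|\phi'|\le1$. □

### Proof of Theorem 4.1

**Upper bound.** This part holds for all $0<\varepsilon\le1$. Run Step 2 of Algorithm 1 at a fixed $g$, and put $m_t=\frac12\log(a_tb_t)$. By construction,

$$\Delta m+\beta\Delta y=H+\lambda(\gamma-c\eta),\qquad\Delta y=\psi+O(\lambda|\beta|).$$

By Lemma 4.2, the increments $\Delta y$ are bounded and (5) holds with $D'=D$. The resulting constants $\Psi,K_2$ are valid for all choices with $r\le r_0$, so we may use them in the rule (9). Lemma 4.3 then shows that, for every data sequence,

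$$\max\{a_n,b_n\}=e^{m_n+|y_n|}\gtrsim k^\theta e^k.\tag{10}$$

Let $g=\mu+\varrho+w$ with $-1/n\le w\le4\varrho$. The coefficients of $A$ are predictable, so Fact 2 gives

$$\mathbb E[A(X_t-g)\mid\mathcal F_{t-1}]\le\exp\big(-\lambda d_+-sw/2+O(1/n)\big).$$

Thus $\mathbb Ea_n\lesssim e^{-snw/2}$. By (10) and Markov's inequality,

$$\mathbb P\{y_n(g)\ge0\}\lesssim k^{-\theta}e^{-k}e^{-snw/2}.$$

Using $b_n$, the same bound holds for $\mathbb P\{y_n(\mu-\varrho-w)\le0\}$.

Over points of $n^{-1}\mathbb Z$ these bounds form a geometric series. Together with Fact 3, they show that the following statements all hold outside an event of probability $O(k^{-\theta}e^{-k})$:

- $|\widehat\mu_c-\mu|\le2\varrho$;
- $y_n(g)<0$ at every point of $n^{-1}\mathbb Z$ in $[\mu+\varrho,\mu+5\varrho]$;
- $y_n(g)>0$ at the smallest point of $n^{-1}\mathbb Z$ that is at least $\mu-\varrho$.

In that case the last point belongs to $\mathcal G$, and $\mathcal G$ has no point above $\mu+5\varrho$. So the output lies in $[\mu-\varrho,\mu+\varrho]$.

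**Lower bound, Step 1: a family of pairs.** Let $\varepsilon<1$ and $\eta=0$, and take $\xi$ from the proof of Lemma 4.2. For unknowns $\nu_1,\nu_2,\zeta$, put

$$x_1=1+\zeta+\xi\beta,\quad x_2=-1-\zeta+\xi\beta,\quad f_j=\frac{\nu_j}{B(x_j)},\quad\bar f_j=\frac{\nu_j}{A(x_j)}.$$

We require

$$\sum_jx_j(f_j-\bar f_j)=2s,\qquad\sum_j|x_j|^pf_j=\sum_j|x_j|^p\bar f_j=c.\tag{11}$$

At $\beta=0$, write $x=1+\zeta$ and $\Pi=A_0(x)B_0(x)$. Taking the sum and difference of the last two equations turns (11) into

$$\frac{(\nu_1+\nu_2)x^2}\Pi=1,\qquad\frac{(\nu_1+\nu_2)x^p(1+\gamma x^p)}\Pi=c,\qquad\frac{(\nu_1-\nu_2)x^{p+1}}\Pi=0 .$$

These hold at $(\nu_1,\nu_2,\zeta)=(\frac12,\frac12,0)$. There, the logarithmic $\zeta$-derivatives of the first two left sides are $2$ and $2+\varepsilon(1-\varepsilon)$. Since these differ, the Jacobian is nonsingular. The implicit function theorem gives a locally unique smooth solution for small $\beta$.

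The system is invariant under $(\beta,\nu_1,\nu_2)\mapsto(-\beta,\nu_2,\nu_1)$. So $\zeta$ is even in $\beta$, and $\zeta=O(\beta^2)$. The derivatives computed for Lemma 4.2 now give, for $j=1,2$,

$$H(x_j,\beta,0)=-\tfrac D2\beta^2+O(|\beta|^3),\qquad H_\beta(x_j,\beta,0)=-D\beta+O(\beta^2).\tag{12}$$

Let $o=-\frac\lambda2\sum_jx_j(f_j+\bar f_j)$. Given a predictable $\beta$, let $P_+$, $P_-$ and $Q$ put conditional masses $\lambda f_j$, $\lambda\bar f_j$ and $\lambda\nu_j$, respectively, at $o+x_j$. Each puts its remaining mass at $o$. By (11), condition (6) holds.

**Step 2: drifts.** Let $a_t=dQ/dP_-$ and $b_t=dQ/dP_+$ on the first $t$ observations. Put $m_t=\frac12\log(a_tb_t)$ and $y_t=\frac12\log(a_t/b_t)$. By Jensen's inequality, the overlap of $P_+$ and $P_-$ is

$$\mathbb E_Qe^{-m_n-|y_n|}\ge\exp\big(-\mathbb E_Q[m_n+|y_n|]\big).\tag{13}$$

Write $\mathbb E'$ for the one-step conditional expectation under $Q$. Up to $O(\lambda^2)$,

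$$\mathbb E'\Delta\log a=\lambda\sum_j\big(\nu_j\log A(x_j)-\nu_j+\bar f_j\big),\qquad\mathbb E'\Delta\log b=\lambda\sum_j\big(\nu_j\log B(x_j)-\nu_j+f_j\big).$$

Since $\nu_j-\bar f_j=\bar f_j(A(x_j)-1)$ and $\nu_j-f_j=f_j(B(x_j)-1)$, equation (11) gives

$$\frac{1+\beta}2\sum_j(\nu_j-\bar f_j)+\frac{1-\beta}2\sum_j(\nu_j-f_j)=-s^2+c\gamma=-\gamma .$$

Using this identity, $(*)$ and (11), we get, again up to $O(\lambda^2)$,

$$\mathbb E'[\Delta m+\beta\Delta y]=\lambda\Big(\gamma+\sum_j\nu_jH(x_j,\beta,0)\Big),\qquad\mathbb E'\Delta y=\lambda\sum_j\nu_jH_\beta(x_j,\beta,0).$$

The increments of $y$ are bounded, and (12) yields

$$\begin{aligned}\mathbb E'\Delta y&=\lambda\big(-D\beta+O(\beta^2+\lambda)\big),\\ \mathbb E'(\Delta y)^2&=\lambda\big(\ell^2+O(|\beta|+\lambda)\big),\\ \mathbb E'\Delta m&=\lambda\big(\gamma+\tfrac D2\beta^2+O(|\beta|^3+\lambda)\big).\end{aligned}\tag{14}$$

**Step 3: steering.** Let $\tau_t=1+\lambda(n-t)$, and let $z_1>0$ be a small constant. Let $\sigma$ be the first $t$ with $|y_t|>z_1\tau_t$, or $n$ if there is none. At a step $t\le\sigma$, write $\tau=\tau_{t-1}$ and $z=y_{t-1}/\tau$, and use $\beta=z/D$. After $\sigma$, use $\beta=0$.

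Put $U_t=|y_t|^3/\tau_t^2$. For $t\le\sigma$, the drift in (14) contributes $-3\lambda|z|^3$ to $\mathbb E'\Delta U$, and the shrinking denominator contributes $2\lambda|z|^3$. Taylor's theorem and Young's inequality give, for small $z_1$,

$$\frac{\mathbb E'\Delta U}\lambda\le-|z|^3+C\Big(z^4+\frac{|z|}\tau+\frac1{\tau^2}+\lambda\Big)\le-\frac{|z|^3}2+O(\tau^{-3/2}+\lambda).$$

Summing up to $\sigma$ gives

$$\mathbb E_QU_\sigma+\tfrac12\mathbb E_Q\sum_{t\le\sigma}\lambda|z|^3=O(1).\tag{15}$$

We have $\tau_\sigma\le1+U_\sigma/z_1^3$ and $|y_\sigma|\le U_\sigma+\tau_\sigma$. Hence $\mathbb E_Q\tau_\sigma$ and $\mathbb E_Q|y_\sigma|$ are both $O(1)$.

Next put $V_t=y_t^2/(2D\tau_t)$. For $t\le\sigma$, (14) gives

$$\frac{\mathbb E'\Delta V}\lambda=-\frac{z^2}{2D}+\frac\theta\tau+O(|z|^3+\tau^{-3/2}+\lambda),\qquad\frac{\mathbb E'\Delta m}\lambda=\gamma+\frac{z^2}{2D}+O(|z|^3+\lambda).$$

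The quadratic terms cancel in the sum. By (15) and $V_\sigma\ge0$,

$$\mathbb E_Qm_\sigma\le\gamma\lambda\,\mathbb E_Q\sigma+\theta\log(1+T)+O(1).$$

After $\sigma$, the sequence $m$ has drift $\gamma\lambda+O(\lambda^2)$ per step. The sequence $y$ is then a martingale with increments $\pm\ell$, each of probability $\lambda/2$, and $0$ otherwise. So $\mathbb E_Q(y_n-y_\sigma)^2\le\ell^2\mathbb E_Q\tau_\sigma=O(1)$.

Therefore $\mathbb E_Q[m_n+|y_n|]\le k+\theta\log k+O(1)$, and (13) completes the proof. □

### Proof of Corollary 4.4

Apply Theorems 3.1, 3.2 and 4.1 at $k=\log(1/\delta)-\vartheta\log\log(1/\delta)\pm C$. Both values satisfy (1) for small $\delta$. For a large constant $C$, the optimal risk is below $\delta$ at the larger value and above $\delta$ at the smaller one. The claim follows because the optimal failure probability is non-increasing in the radius. □

### Proof of Proposition 5.1

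The upper bound in the proof of Theorem 4.1 applies with $\theta=1/2$. For the lower bound, take i.i.d. $N(\pm\varrho',\upsilon)$ samples and let $\varrho'\downarrow\varrho$. The two-point argument gives risk at least $\mathbb P\{N(0,1)>\sqrt{2k}\}\asymp k^{-1/2}e^{-k}$.

It remains to analyse $\widehat\mu_c$. We claim that, for a large constant $K_3$ and small $r=|\beta|+\sqrt\kappa$,

$$e^{(1-\beta)\psi_*(x)-\kappa\psi_*(x)^2/2}\le1+(1-\beta)x+qx^2,\qquad q=\frac{(1-\beta)^2-\kappa}2+\frac29\beta^2+K_3r^3.\tag{16}$$

Outside a neighbourhood of $0$, the ratio $e^{\psi_*}/A_0$ is bounded away from $1$. The two sides of (16) differ from $e^{\psi_*}$ and $A_0$ by factors $1+O(r)$, so (16) holds there.

Near $0$ we have $\psi_*(x)=x-x^3/6+O(x^5)$, and the left side of (16) is

$$1+(1-\beta)x+x^2\Big[\frac{(1-\beta)^2-\kappa}2-\frac{\beta x}3-\frac{x^2}8+O(|x|^3+r^3)\Big].$$

With $\zeta=x+4\beta/3$, we have $-\beta x/3-x^2/8=\frac29\beta^2-\zeta^2/8$. The remainder is $O(|\zeta|^3+r^3)$, which is absorbed by $\zeta^2/8+K_3r^3$. This proves (16).

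Let $x_t=X_t-\mu-\varrho$ and $y_t=\sum_{i\le t}\psi_*(x_i)$. Choose $(\beta_t,\kappa_t)$ by Lemma 4.3 with $D'=13/9$, $K_2=K_3$ and $\Psi=\sup|\psi_*|$. Define $a_0=1$ and

$$a_t=a_{t-1}\big(1+(1-\beta_t)x_t+q_tx_t^2\big)e^{\lambda(1-\beta_t-q_t)},\qquad m_t=\log a_t-y_t .$$

Fact 2 gives $\mathbb Ea_n\lesssim1$. By (16), the left side of (5) is at least

$$\lambda(1-\beta_t-q_t)=\lambda\Big(\frac12-\frac{13}{18}\beta_t^2+\frac{\kappa_t}2-K_3r_t^3\Big).$$

So Lemma 4.3 applies. On $\{y_n\ge0\}$ it gives $\log a_n=m_n+|y_n|\ge k+\frac9{26}\log k-O(1)$. Since $\widehat\mu_c>\mu+\varrho$ implies $y_n\ge0$, Markov's inequality bounds the upper tail by $O(k^{-9/26}e^{-k})$. The lower tail is symmetric. □
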